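# No Total-Variation Formula for the Featured Reproducing Kernel Banach Spaces of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

De la Higuera, Herrera and Velasco attach a featured reproducing kernel Banach space $B$ to every fixed neural architecture. The norm of a function is the least mass of a parameter measure representing it, and such a measure is supplied by the Hahn–Banach theorem. With one hidden ReLU layer this step can be made explicit: a measure of comparable mass depends linearly on the function.

We show that this fails for deep ReLU architectures, and we determine by how much. Let $r$ be the smaller of the input dimension and the width of the first layer. If $r\ge2$, then $B$ is not isomorphic to a subspace of $L^1$ or of the trace class, and it does not embed uniformly or coarsely into a Hilbert space.

The least norm of a linear map from functions to measures that is accurate to $\varepsilon$ on the unit ball has exact order $\log^{2\lfloor r/2\rfloor}(1/\varepsilon)$. At the same accuracy, every total-variation or nuclear-norm formula for the norm has distortion at least $c\log^{r-1}(1/\varepsilon)$. For total variation and odd $r$, this order is attained.

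## 1. Introduction

In a reproducing kernel Hilbert space, the minimal extension of a functional is given by the Riesz theorem and depends linearly on the functional. De la Higuera, Herrera and Velasco (2026) carry kernel-based learning over to *featured* reproducing kernel Banach spaces (RKBSs), where the Hahn–Banach theorem takes this role. They point out that the extensions are then in general not explicit. Their main application is the space $B$ induced by a fixed architecture, which is a quotient of the space of measures on the parameters.

For one hidden ReLU layer their description can be improved. Radon inversion recovers a representing measure linearly, and the norm becomes the total variation of a transform of the function. It is natural to ask for the corresponding transform for a deep architecture.

We prove that there is none, and we find the exact cost of an approximate one. The answer depends only on the *rank* $r$ of the architecture. This is $1$ for one hidden layer, and otherwise it is the smaller of the input dimension and the first width. Table 1 summarizes the results.

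| Aspect | $r=1$ | $r\ge3$ odd | $r$ even |
|---|---|---|---|
| Linear or uniformly continuous choice of measures | yes | no | no |
| Linear embedding into $L^1$ | yes | no | no |
| Uniform or coarse embedding into a Hilbert space | yes | no | no |
| Least norm of an $\varepsilon$-accurate linear choice | $\asymp1$ | $\asymp\log^{r-1}$ | $\asymp\log^{r}$ |
| Least distortion of a total-variation formula | $\asymp1$ | $\asymp\log^{r-1}$ | between $\log^{r-1}$ and $\log^r$ |

*Table 1. The space induced by a ReLU architecture of rank $r$. Here $\log$ stands for $\log(1/\varepsilon)$.*

**Contributions.**

1. For $r\ge2$ we construct a bounded analytic function with values in the complexification of $B$ and no radial limits. This gives the first three rows of the table (Theorem 4.2).
2. We bound from below the distortion of every norm formula whose target space satisfies Hardy's inequality (Theorem 5.3).
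3. We determine the order of the best approximate linear extension operator for every architecture. It is attained by an operator that uses only single neurons (Theorem 6.5).

Section 2 reviews earlier work, and Section 3 introduces the spaces. Sections 4, 5 and 6 prove the three main results. Section 7 gives an example, and Section 8 discusses implications and limitations.

## 2. Related Work

Fixed-architecture spaces were studied by Wang, Xu and Yan (2024) and by de la Higuera et al. (2026). Both papers prove existence and representer theorems. The Radon description of shallow spaces is due to Ongie, Willett, Soudry and Srebro (2020), and was developed by Parhi and Nowak (2021) and by Bartolucci, De Vito, Rosasco and Vigogna (2023). The column $r=1$ of Table 1 is essentially contained in these works.

The closest negative result we know is also due to Ongie et al. (2020), who exhibit a network with two hidden layers and infinite shallow norm. That shows that one particular transform fails. Our results concern every linear map defined on $B$. Ongie and Parhi (2026) show that deep representation costs lead to quasi-Banach spaces, a phenomenon absent here because $B$ is normed by construction.

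Sonoda, Hashimoto, Ishikawa and Ikeda (2025) obtain linear reconstruction formulas for deep networks in $L^2$, under a boundedness assumption. Our question concerns total variation. E and Wojtowytsch (2020) and Nakhleh and Nowak (2026) study deep spaces of unbounded width, whereas our obstruction needs only three hidden neurons.

Our model is the quotient $L^1/H^1$. It is classical that the Cauchy kernel makes both the analytic Radon–Nikodým property and Hardy's inequality fail there; see Bukhvalov and Danilevich (1982) and Blasco and Pełczyński (1991) for these properties. We show that a second hidden layer reproduces this mechanism in $r-1$ variables. Obstructions in a similar spirit are known for smooth functions (Kislyakov, 1975) and for the earthmover norm (Naor and Schechtman, 2007).

## 3. From Fixed Architectures to Spaces of Measures

This section fixes the setting and collects the properties of networks that we use.

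Let $d\ge2$ and $l\ge2$. Let $f_\theta:\mathbb R^d\to\mathbb R$ be the network with hidden widths $m_1,\dots,m_{l-1}$, activation $\sigma(t)=\max\{t,0\}$ and affine output. Its weights and biases form a vector $\theta$ in a Euclidean space $\Theta$. Fix a continuous $\xi:\Theta\to(0,\infty)$ with
$$(1+\|\theta\|)^l\,\xi(\theta)\to0\qquad(\|\theta\|\to\infty).\tag{3.1}$$
This includes the weight in Section 8 of de la Higuera et al. (2026) and the Gaussian weight of Wang et al. (2024).

Put $k(x,\theta)=k_\theta(x)=\xi(\theta)f_\theta(x)$. The featured RKBS $B$ is the dual of the closed span of the functions $k(x,\cdot)$ in $C_0(\Theta)$. Extending functionals to $C_0(\Theta)$ gives
$$B=\Big\{f_\mu=\int k_\theta\,d\mu(\theta):\ \mu\in\mathcal M(\Theta)\Big\},\qquad \|f\|=\min\{\|\mu\|:f_\mu=f\},$$
where $\mathcal M(\Theta)$ is the space of finite real measures with the total-variation norm. Complex measures give the complexification $B_{\mathbb C}$. For several outputs, de la Higuera et al. take the $\ell^1$-sum of copies of $B$, so we treat one output.

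Integrals of functions of $x$ are understood pointwise. Constants $C,c>0$ depend only on the architecture and on $\xi$, and may change from line to line. We write $\Omega$ for the closed unit ball of $\mathbb R^d$, $\|f\|_\Omega=\max_\Omega|f|$, and $S$ for the unit sphere of $\mathbb R^{d+1}$.

**Definition 3.1.** The **rank** is $r=1$ if $l=2$, and $r=\min\{d,m_1\}$ if $l\ge3$. We put $q=r-1$.

**Lemma 3.2.** *For every $\theta$ there is an arrangement of at most $C$ hyperplanes with the following properties.*

*(i) On each cell, $k_\theta$ is affine with coefficients bounded by $C$.*

*(ii) The distributional Laplacian is $\Delta k_\theta=\sum_H c_H\,dA_H$, where $dA_H$ is area on the hyperplane $H$. Almost everywhere, $c_H$ is a linear combination of products of at most $q$ signs of affine functions nonconstant on $H$. The absolute values of the coefficients sum to at most $C$.*

*Consequently, each $f\in B$ is $C\|f\|$-Lipschitz and satisfies $|f(0)|\le C\|f\|$. Its second derivative along any line is a measure of mass at most $C\|f\|$.*

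*Proof.* Process the neurons in order. Each adds at most one hyperplane for each existing cell. On a final cell, the coefficients of $f_\theta$ are $O((1+\|\theta\|)^l)$, which gives (i).

The function $c_H$ is the jump of the normal derivative across $H$, so $|c_H|\le C$. If $l=2$ it is constant. Let $l\ge3$, and let $\ell_1,\dots,\ell_J$ be affine functions defining the hyperplanes not parallel to $H$. Then $c_H$ is a function of the signs $s_j=\operatorname{sign}\ell_j$. Hence it is a multilinear polynomial in these signs, with bounded coefficients.

All normals lie in the row space of the first weight matrix, which has dimension at most $r$. Thus any $r$ of the $\ell_j$ satisfy on $H$ a nontrivial relation $\sum\alpha_j\ell_j=\text{const}\le0$. The nonzero terms cannot all be positive, so
$$\prod_{\alpha_j\ne0}\big(1+\operatorname{sign}(\alpha_j)s_j\big)=0\quad\text{a.e. on }H.$$
Relations of this kind appear in Varchenko and Gelfand (1987). They rewrite each monomial of degree at least $r$ in terms of shorter ones. A bounded number of such steps gives (ii).

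On any line, $k_\theta$ has at most $C$ breakpoints and bounded slopes. The last assertions follow by integrating in $\theta$. ∎

When $r\ge2$ we write $x=(t,y,y')\in\mathbb R\times\mathbb R^q\times\mathbb R^{d-r}$ and $y^-=(\sigma(-y_i))_{i\le q}$. Functions of $(t,y)$ are regarded as independent of $y'$.

**Lemma 3.3.** *(i) For a finite measure $\nu$ on $S$, the function $\int\sigma(\mathbf n\cdot(1,x))\,d\nu(\mathbf n)$ has a representing measure of mass at most $C\|\nu\|$ that depends linearly on $\nu$.*

*(ii) Let $r\ge2$, and let $b\in\mathbb R^q$ with $|b|\le1$. For a complex measure $\nu$ on $\mathbb R\times\mathbb R^q\times\mathbb R^q$,*
$$\Big\|\int\sigma\big(t-a+s\cdot y+\kappa\cdot(y-b)^-\big)\,d\nu(a,s,\kappa)\Big\|\le C\int(1+|a|+|s|+|\kappa|)\,d|\nu|.$$

*Proof.* Later layers can pass a nonnegative value on unchanged. So the integrand in (i) is a network with bounded parameters depending continuously on $\mathbf n$. On bounded sets $\xi$ is bounded below. Push $\nu$ forward to $\Theta$ and divide by $\xi$.

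For (ii), put $u=t-a+s\cdot y$ and $v=\kappa\cdot(y-b)^-$. Then
$$\sigma(u+v)=\sigma(\sigma(u)+v)+\sigma(-\sigma(-u)+v)-\sigma(v).$$
Each term uses at most $r$ neurons in the first layer and one in the second. After division by $1+|a|+|s|+|\kappa|$, it has bounded, continuously varying parameters. Conclude as in (i). ∎

Part (i) also represents affine functions, since $u=\sigma(u)-\sigma(-u)$. We include the positive result in rank one for completeness.

**Proposition 3.4.** *If $r=1$, there is a bounded linear $T:B\to\mathcal M(\Theta)$ with $f_{Tf}=f$ for all $f$.*

*Proof.* Each $k_\theta$ has the form
$$v\cdot x+\int_S|\mathbf n\cdot(1,x)|\,d\nu(\mathbf n),\qquad \nu\text{ even},\quad |v|+\|\nu\|\le C.\tag{3.2}$$
For $l=2$ this follows from $2\sigma(u)=u+|u|$. For $m_1=1$ the hyperplanes of Lemma 3.2 are parallel, and we apply the same identity to the differences of consecutive affine pieces. The functions (3.2) form an absolutely convex, pointwise compact set, which therefore contains the unit ball of $B$.

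The pair $(v,\nu)$ is determined by the function. Indeed, suppose (3.2) vanishes identically. Then $v\cdot x+\int|\mathbf n\cdot(x_0,x)|\,d\nu=0$ for all $x_0\ge0$. Parity at $x_0=0$ gives $v=0$. The cosine transform is injective on even measures (Groemer, 1996, Chapter 3), so $\nu=0$. Thus $f\mapsto(v,\nu)$ is linear and bounded, and Lemma 3.3(i) applies. ∎

## 4. Analytic Functions with Values in Deep Featured RKBSs

Let $r\ge2$. For a function oscillating in $t$, the shear $t\mapsto t+s\cdot y$ acts as a modulation in $y$. A second hidden layer can remove the regions where some $y_i$ is negative, at bounded cost. We combine the two operations to obtain a Riesz projection.

Fix an even $\psi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]$. Write $\psi(v)=\int\varphi(s)e^{isv}ds$, where $\varphi$ is a real, even Schwartz function. For vectors put $\psi(v)=\prod\psi(v_i)$ and $\varphi(s)=\prod\varphi(s_i)$. Tori carry normalized measure, and $\mathbb N$ includes $0$.

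**Proposition 4.1.** *There are $e_n\in B_{\mathbb C}$ and functionals $\lambda_n$, indexed by $n\in\mathbb N^q$, with the following properties.*

*(i) $\|\lambda_n\|\le C$, $\lambda_n(e_n)=1$, and $\lambda_n(e_m)=0$ for $m\ne n$.*

*(ii) For $0<\delta\le1$ put $e_n^\delta(x)=\delta e_n(x/\delta)$. Every trigonometric polynomial $P(s)=\sum_{n\in\mathbb Z^q}c_ne^{-in\cdot s}$ satisfies*
$$\Big\|\sum_{n\in\mathbb N^q}c_ne_n^\delta\Big\|\le C\|P\|_{L^1(\mathbb T^q)}.$$

*Proof.* Choose $A\in C_c^\infty((\frac12,2))$ with $A(1)=1$, and put
$$h(t)=\frac1{2\pi}\int A(\tau)e^{i\tau t}d\tau,\qquad U(t)=-\frac1{2\pi}\int\frac{A(\tau)}{\tau^2}e^{i\tau t}d\tau.\tag{4.1}$$
These are Schwartz functions with $U''=h$, so $U(t)=\int h(a)\sigma(t-a)\,da$. For every $n\in\mathbb Z^q$ define
$$e_n(t,y)=\iint U(t+s\cdot y+\kappa\cdot y^-)\,e^{-in\cdot s}\varphi(s)\varphi(\kappa)\,ds\,d\kappa.\tag{4.2}$$
Inserting (4.1) gives
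$$e_n(t,y)=-\frac1{2\pi}\int\frac{A(\tau)}{\tau^2}e^{i\tau t}\,\psi(\tau y-n)\,\psi(\tau y^-)\,d\tau.\tag{4.3}$$
Suppose $n_i\le-1$ and $\psi(\tau y_i-n_i)\ne0$, where $\tau>0$. Then $\tau y_i<-\frac12$, so $\psi(\tau y_i^-)=0$. Hence $e_n=0$ unless $n\in\mathbb N^q$. It follows that
$$\sum_{n\in\mathbb N^q}c_ne^\delta_n=\iiint\sigma(t-\delta a+s\cdot y+\kappa\cdot y^-)\,h(a)P(s)\varphi(s)\varphi(\kappa)\,da\,ds\,d\kappa.$$
By periodicity of $P$ and decay of $\varphi$, we have $\int(1+|s|)|P\varphi|\le C\|P\|_{L^1(\mathbb T^q)}$. Lemma 3.3(ii) now gives (ii).

Let $\lambda_n(f)$ be the integral of $e^{-it}$ against the measure $\partial_t^2f(\cdot,n,0)$. Lemma 3.2 gives $\|\lambda_n\|\le C$. By (4.3), $\lambda_n(e_m)=A(1)\psi(n-m)$, which proves (i). ∎

A complex Banach space has the *analytic Radon–Nikodým property* if every bounded analytic function from the disc into it has radial limits almost everywhere. This holds for $L^1$-spaces (Bukhvalov and Danilevich, 1982). It also holds for preduals of von Neumann algebras, including the trace class (Haagerup and Pisier, 1989).

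An embedding is *uniform* if it and its inverse are uniformly continuous. It is *coarse* if image distances lie between two finite nondecreasing functions of the original distance, both tending to infinity. We use the following published result.

> If a separable real Banach space embeds uniformly or coarsely into a Hilbert space, then it is linearly isomorphic to a subspace of $L^{1/2}(\nu)$ for some probability measure $\nu$.

The embedding into $L^0$ is due to Aharoni, Maurey and Mityagin (1985) in the uniform case and to Randrianarivony (2006) in the coarse case. Nikishin's theorem passes from $L^0$ to $L^{1/2}$; see Benyamini and Lindenstrauss (2000, Chapter 8).

**Theorem 4.2.** *For every architecture the following assertions are equivalent.*

*(i) $r=1$.*

*(ii) The map $\mu\mapsto f_\mu$ has a bounded linear right inverse.*

*(iii) It has a uniformly continuous right inverse on $B$.*

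*(iv) $B$ is isomorphic to a subspace of an $L^1$-space.*

*(v) $B_{\mathbb C}$ has the analytic Radon–Nikodým property.*

*(vi) $B$ embeds uniformly into a Hilbert space.*

*(vii) $B$ embeds coarsely into a Hilbert space.*

*Proof.* Proposition 3.4 gives (i)⇒(ii). Since $\mathcal M(\Theta)$ is an $L^1$-space, (ii) implies (iii) and (iv). The square root of an $L^1$-metric is Hilbertian. Hence (iv) implies (vi) and (vii) as well as (v), and (iii) implies (vi). It remains to disprove (v)–(vii) when $r\ge2$.

For $|z|<1$ put $F(z)=\sum_{j\ge0}z^je_{(j,0,\dots,0)}$. Proposition 4.1(ii) gives $\|e_n\|\le C$, so $F$ is analytic. Applied to partial sums of the Poisson kernel in $s_1$, it also gives $\|F(z)\|\le C$. By Proposition 4.1(i), for $|z|=1$ and all $\rho$ close to $1$,
$$\|F(\rho z)-F(\rho^2z)\|\ge c\sup_j(\rho^j-\rho^{2j})\ge c/5.\tag{4.4}$$
So $F$ has no radial limits, and (v) fails.

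Let $X\subset B$ be the closed span of the real and imaginary parts of the $e_n$. If (vi) or (vii) holds, there is an isomorphic embedding $L:X\to L^{1/2}(\nu)$, which we complexify. The series
$$G(z,\omega)=\sum_jz^jLe_{(j,0,\dots,0)}(\omega)$$
converges on the disc for almost every $\omega$, because its coefficients are bounded in $L^{1/2}$. Moreover, $G(z,\cdot)=LF(z)$.

The means $\int_{\mathbb T}|G(\rho z,\omega)|^{1/2}$ increase with $\rho$, and their $\nu$-integrals are bounded. Their limit $M(\omega)$ is therefore integrable, and $G(\cdot,\omega)\in H^{1/2}$ almost everywhere. Functions in $H^{1/2}$ converge in mean to their boundary values (Duren, 1970, Chapter 2). Thus
$$\int_{\mathbb T}|G(\rho z,\omega)-G(\rho^2z,\omega)|^{1/2}\to0\qquad(\rho\to1).$$
This quantity is at most $2M(\omega)$, so its $\nu$-integral also tends to $0$. This contradicts (4.4). ∎

**Interpretation and implications.** For $r\ge2$, no expression $\|Lf\|$ with $L$ linear is equivalent to the norm of $B$ if the outer norm is a total variation or a nuclear norm. No locality or invariance is assumed of $L$.

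## 5. Lower Bounds for Norm Formulas

An exact formula is more than learning at finite accuracy requires. We now ask only that a formula dominate the cost of approximating $f$ on $\Omega$.

**Definition 5.1.** Put $\|f\|_\varepsilon=\inf\{\|g\|:g\in B,\ \|f-g\|_\Omega\le\varepsilon\|f\|\}$. A real-linear map $L$ from $B$ to a complex Banach space $E$ is an **$\varepsilon$-formula with distortion $D$** if
$$\|f\|_\varepsilon\le\|Lf\|_E\le D\|f\|\qquad(f\in B).$$

**Definition 5.2.** The **Hardy constant** $h_E\le\infty$ is the least constant such that all $E$-valued polynomials satisfy
$$\sum_{j\ge0}\frac{\|a_j\|}{j+1}\le h_E\int_{\mathbb T}\Big\|\sum_{j\ge0}a_jz^j\Big\|.$$

Hardy's inequality and Fubini's theorem give $h_E\le\pi$ for every $L^1$-space, and hence for spaces of measures. The constant is also finite for the trace class and, by a theorem of Bourgain, for spaces of nontrivial type (Blasco and Pełczyński, 1991).

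**Theorem 5.3.** *Let $r\ge2$. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, every $\varepsilon$-formula with values in $E$ has distortion*
$$D\ge c\,h_E^{-(r-1)}\log^{r-1}(1/\varepsilon).$$

*Proof.* Let $N=\lfloor\varepsilon^{-1/5}\rfloor$ and $\delta=N^{-2}$. For $n\in\{0,\dots,N\}^q$ put
$$\lambda_n^\delta(f)=\int\psi(t)e^{-it/\delta}\,\partial_t^2f(t,\delta n,0)\,dt.$$
For large $N$ this involves only points of $\Omega$. Lemma 3.2 and integration by parts give
$$|\lambda^\delta_n(f)|\le C\|f\|,\qquad|\lambda_n^\delta(f)|\le CN^4\|f\|_\Omega.$$
Since $n^-=0$, substituting $u=t/\delta+s\cdot n$ in (4.2) yields
$$\lambda_n^\delta(e_n^\delta)=\iint\psi\big(\delta(u-s\cdot n)\big)e^{-iu}h(u)\varphi(s)\,du\,ds=1+O(1/N).$$
So the real or the imaginary part $g$ of $e_n^\delta$ has $|\lambda_n^\delta(g)|\ge\frac13$ and $\|g\|\le C$. If $\|g-g'\|_\Omega\le\varepsilon\|g\|$, then $C\|g'\|\ge\frac13-CN^4\varepsilon\ge\frac14$. Hence $\|g\|_\varepsilon\ge c$. Extending $L$ complex-linearly, we obtain
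$$\|Le_n^\delta\|+\|L\overline{e_n^\delta}\|\ge2\|Lg\|\ge c.\tag{5.1}$$

Let $c_n=\prod_i(1-|n_i|/2N)_+$ be the coefficients of the product Fejér kernel, whose $L^1$-norm is $1$. Proposition 4.1(ii) gives
$$\Big\|\sum_{n\in\mathbb N^q}c_nz^ne_n^\delta\Big\|\le C\qquad(z\in\mathbb T^q).$$
By conjugation the same holds with $\overline{e_n^\delta}$ in place of $e_n^\delta$. Apply $L$, and then apply Definition 5.2 in each variable in turn:
$$\sum_{n\in\mathbb N^q}c_n\frac{\|Le_n^\delta\|+\|L\overline{e_n^\delta}\|}{\prod_i(n_i+1)}\le Ch_E^qD.$$
We have $c_n\ge2^{-q}$ on $\{0,\dots,N\}^q$. By (5.1), the left side is at least $c\log^qN$. ∎

## 6. Linear Extension Operators

We now require the formula to produce a representing measure. In even rank this raises the lower bound by one logarithm. We then show that the resulting bounds are attained in every rank.

**Definition 6.1.** An **$\varepsilon$-extension operator** is a bounded linear $T:B\to\mathcal M(\Theta)$ with $\|f-f_{Tf}\|_\Omega\le\varepsilon\|f\|$ for all $f$. We write $\Lambda(\varepsilon)$ for the infimum of $\|T\|$.

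Such a $T$ is an $\varepsilon$-formula with distortion $\|T\|$. The next proof uses linearity more strongly. It shows that, on most small translates of a function, $T$ cannot exploit the places where the hyperplanes of a network meet.

**Proposition 6.2.** *If $r$ is even, then $\Lambda(\varepsilon)\ge c\log^r(1/\varepsilon)$ for small $\varepsilon$.*

*Proof.* Here $q$ is odd. Let $N$ be a large integer. Exponents in bounds $N^C$ will not depend on the scale $\delta$ introduced below.

*Step 1: a function of bounded norm.* Take $A(\tau)=\psi(\tau/N)-\psi(\tau)$ in (4.1). Then $h(t)=N\varphi(Nt)-\varphi(t)$, so $\int(1+|t|)|h|\le C$. Put
$$u(t,y)=\iint U(t+s\cdot y/N+\kappa\cdot y^-)\varphi(s)\varphi(\kappa)\,ds\,d\kappa,\qquad\chi(v)=\psi(v/N)\psi(\sigma(-v)).$$
The function $\chi$ is smooth, equals $1$ on $[0,N/4]$, and vanishes outside $(-\frac12,\frac N2)$. As in (4.3),
$$\partial_t^2u=\frac1{2\pi}\int A(\tau)e^{i\tau t}\prod_i\chi(|\tau|y_i)\,d\tau.$$
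Write $\chi(v)=\int\check\chi(s)e^{isv}ds$, and split $h=h_++h_-$ by the sign of the frequency. This gives a second representation,
$$u=\iint w(a,s)\,\sigma(t-a+s\cdot y)\,da\,ds,\qquad w(a,s)=\sum_\pm h_\pm(a)\prod_i\check\chi(\pm s_i).\tag{6.1}$$
Since $A$ vanishes on $[-\frac14,\frac14]$, each Schwartz seminorm of $w$ is bounded by a power of $N$.

*Step 2: a test function.* Put
$$\beta(v)=\frac{\psi(2v/N)-\psi(v/2)}v,\qquad g(t,y)=\int\frac{A(\tau)}\tau e^{-i\tau t}|\tau|^q\prod_i\beta(\tau y_i)\,d\tau.$$
The Fourier transforms of the odd functions $\beta$ and $A(\tau)/\tau$ are bounded by $C$. Indeed, they vanish at $0$, and their derivatives have $L^1$-norm at most $C$. Hence, for all $a$ and $s$,
$$\Big|\int g(a-s\cdot y,y)\,dy\Big|=\Big|\int\frac{A(\tau)}\tau e^{-i\tau a}d\tau\,\prod_i\int\beta(v)e^{is_iv}dv\Big|\le C.\tag{6.2}$$
Also $\int\beta\chi=\int_0^\infty\beta\ge\log(N/8)$. Since $q$ is odd,
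$$\iint g\,\partial_t^2u=\int\frac{A(\tau)^2\operatorname{sign}(\tau)^q}\tau\,d\tau\,\Big(\int\beta\chi\Big)^q\ge c\log^rN.\tag{6.3}$$
The function $g$ is real and vanishes unless all $|y_i|\le N$. Its derivatives of order at most two are bounded by $N^C(1+|t|)^{-2}$, and $|\partial_t^2u|\le N$. Replace $g$ by $g\,\psi(t/R)$, where $R$ is a large fixed power of $N$. Then the bounds (6.2) and (6.3) persist, and $g$ is supported in the open ball of radius $R$.

*Step 3: many small copies.* Let $\delta>0$ be such that $\rho=R\delta\le\frac14$. Let $\Gamma$ be the set of $\gamma\in\rho\mathbb Z^r$ with $|\gamma|\le\frac12$, so that $|\Gamma|\asymp\rho^{-r}$. With $x\in\mathbb R^r$, put
$$u_\gamma(x)=\delta u\Big(\frac{x-\gamma}\delta\Big),\qquad\lambda_\gamma(f)=\delta^{-q}\int_{\mathbb R^r}g\Big(\frac{x-\gamma}\delta\Big)\partial_t^2f(x,0)\,dx.$$
Lemma 3.3(ii), (6.3), Lemma 3.2 and integration by parts give, respectively,
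$$\|u_\gamma\|\le C,\quad\lambda_\gamma(u_\gamma)\ge c\log^rN,\quad|\lambda_\gamma(k_\theta)|\le N^C,\quad|\lambda_\gamma(f)|\le N^C\delta^{-1}\|f\|_\Omega.\tag{6.4}$$

For $\gamma=(\gamma_0,\gamma')$, the function $u_\gamma$ has a representation (6.1) with density
$$w_\gamma(a,s)=\delta^{-1}w\big((a-\gamma_0-s\cdot\gamma')/\delta,\ s\big).$$
Put $V=1+|a|+|s|$, and note that $V^{-r-1}$ is integrable on $\mathbb R^r$. For independent random signs, Lemma 3.3(ii) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_\gamma\pm u_\gamma\Big\|\le C\iint V\Big(\sum_\gamma|w_\gamma|^2\Big)^{1/2}\le C\Big(\sum_\gamma\iint V^{r+3}|w_\gamma|^2\Big)^{1/2}\le N^C\Big(\frac{|\Gamma|}\delta\Big)^{1/2}.\tag{6.5}$$

*Step 4: each network helps few copies.* The restriction of $k_\theta$ to $\mathbb R^r\times\{0\}$ is affine on the cells of an arrangement of at most $C$ hyperplanes of $\mathbb R^r$. Suppose no two of them meet in the open ball of centre $\gamma$ and radius $\rho$.

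On that ball, the gradient jump across each hyperplane is constant. So there $k_\theta$ is an affine function plus at most $C$ terms $\alpha\,\sigma(\omega\cdot x-b)$, with $|\alpha|\le C$ and $|\omega|=1$. The second $t$-derivative of such a term is zero or a bounded multiple of the measure $dy$ on a graph $t=a-s\cdot y$. Thus (6.2) gives $|\lambda_\gamma(k_\theta)|\le C_0$ for a constant $C_0$.

At most $C\rho^{2-r}$ points of $\Gamma$ lie within $\rho$ of a given $(r-2)$-dimensional flat. Hence the open sets $\Theta_\gamma=\{\theta:|\lambda_\gamma(k_\theta)|>C_0\}$ satisfy
$$\sum_\gamma\mathbf 1_{\Theta_\gamma}\le C\rho^2|\Gamma|.\tag{6.6}$$

*Step 5: conclusion.* Let $T$ be an $\varepsilon$-extension operator. Write $Tu_\gamma=m_\gamma\,d\nu$ with a common positive measure $\nu$. By (6.6) with the Cauchy–Schwarz inequality, Khintchine's inequality and (6.5),
$$\begin{aligned}\sum_\gamma|Tu_\gamma|(\Theta_\gamma)&\le C\rho|\Gamma|^{1/2}\int\Big(\sum_\gamma m_\gamma^2\Big)^{1/2}d\nu\\&\le C\rho|\Gamma|^{1/2}\,\mathbb E\Big\|T\sum_\gamma\pm u_\gamma\Big\|\le N^C\delta^{1/2}|\Gamma|\,\|T\|.\end{aligned}$$
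On the other hand, (6.4) gives
$$c\log^rN\le C\|T\|+N^C|Tu_\gamma|(\Theta_\gamma)+N^C\varepsilon/\delta$$
for each $\gamma$. Averaging over $\Gamma$ yields
$$c\log^rN\le(C+N^C\delta^{1/2})\|T\|+N^C\varepsilon/\delta.$$
Take $\delta=N^{-C_1}$ with $C_1$ large, and then $N=\lfloor\varepsilon^{-c_1}\rfloor$ with $c_1$ small. The right side becomes at most $C\|T\|+1$. ∎

For the upper bound we pass to the sphere. Extend each even function $p$ on $S$ to be homogeneous of degree $-d$, and let
$$\mathcal Fp(\mathbf n)=\tfrac12\int_{S\cap\mathbf n^\perp}p$$
be its Funk transform. For $\mathbf n=(n_0,n')\in S$ with $n'\ne0$, central projection gives
$$\int_{\{n_0+n'\cdot x=0\}}p(1,x)\,dA=|n'|\,\mathcal Fp(\mathbf n)\tag{6.7}$$
for bounded even Borel functions $p$.

On spherical harmonics of even degree $j$, the operator $\mathcal F$ acts by a scalar of modulus $\asymp(1+j)^{-(d-1)/2}$ (Groemer, 1996, Section 3.4). It is therefore invertible on the space $\mathcal P_N$ of even polynomials of degree at most $2N$. The inequalities of Bernstein and Nikolskii then give
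$$\|p\|_{C^2(S)}\le N^C\|\mathcal Fp\|_\infty\qquad(p\in\mathcal P_N,\ N\ge2).\tag{6.8}$$

**Lemma 6.3.** *Let $j\le d$ be even, let $\mathbf n\in S$, and let $v_1,\dots,v_j$ be unit vectors in $\mathbf n^\perp$. For $p\in\mathcal P_N$,*
$$\Big|\int_{S\cap\mathbf n^\perp}p(\omega)\prod_i\operatorname{sign}(v_i\cdot\omega)\,d\omega\Big|\le C\log^jN\;\|\mathcal Fp\|_\infty.$$

*Proof.* Put $p_\omega(t)=p(\omega-t\mathbf n)$, and for $v\in\mathbf n^\perp$ put
$$Q(v)=\int_{S\cap\mathbf n^\perp}p_\omega(v\cdot\omega)\,d\omega.$$
The linear map $\omega\mapsto\omega-(v\cdot\omega)\mathbf n$ takes $\mathbf n^\perp$ onto $(\mathbf n+v)^\perp$ with Jacobian $|\mathbf n+v|$. Homogeneity of degree $-d$ gives
$$Q(v)=\frac2{|\mathbf n+v|}\,\mathcal Fp\Big(\frac{\mathbf n+v}{|\mathbf n+v|}\Big).$$
For $0<\eta<1$, the integral
$$I=\int_{\eta<|t_i|<1/\eta}Q\Big(\sum_it_iv_i\Big)\prod_i\frac{dt_i}{t_i}$$
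therefore satisfies $|I|\le C\log^j(1/\eta)\|\mathcal Fp\|_\infty$.

Both $p_\omega$ and $p_\omega''$ are $O(\|p\|_{C^2}(1+|t|)^{-d})$, and $d\ge2$. Hence $p_\omega(t)=\int\hat p_\omega(\tau)e^{i\tau t}d\tau$ with $|\hat p_\omega(\tau)|\le C\|p\|_{C^2}/(1+\tau^2)$. Thus
$$I=\iint\hat p_\omega(\tau)\prod_iK(\tau\,v_i\cdot\omega)\,d\tau\,d\omega,\qquad K(a)=2i\int_\eta^{1/\eta}\frac{\sin at}t\,dt.$$
The standard estimates for the sine integral give
$$|K(a)-i\pi\operatorname{sign}a|\le C\min\{1,\eta|a|+\eta/|a|\}\le C\eta^{1/2}(|a|^{1/2}+|a|^{-1/2}).$$
Replace the bounded factors $K$ by $i\pi\operatorname{sign}$ one at a time. The errors are integrable in $\tau$ and $\omega$. Since $j$ is even, the sign of $\tau$ cancels, and
$$I=(i\pi)^j\int p(\omega)\prod_i\operatorname{sign}(v_i\cdot\omega)\,d\omega+O(\eta^{1/2}\|p\|_{C^2}).$$
By (6.8), it suffices to take $\eta=N^{-C_1}$ with $C_1$ large. ∎

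**Proposition 6.4.** *For small $\varepsilon$ there is an $\varepsilon$-extension operator of norm at most $C\log^{2\lfloor r/2\rfloor}(1/\varepsilon)$. Its measures are supported on networks that compute a single neuron $\sigma(\mathbf n\cdot(1,x))$.*

*Proof.* Put $\Lambda_N=\log^{2\lfloor r/2\rfloor}N$. For even continuous $p$ put $\langle f,p\rangle=\int p(1,x)\,d\Delta f(x)$. Lemma 3.2(ii) and (6.7) give $\int(1+|x|)^{-d}\,d|\Delta k_\theta|\le C$. Approximating $p(1,\cdot)$ by test functions, we see that the pairing is defined on $B$, with
$$\langle f_\mu,p\rangle=\int\langle k_\theta,p\rangle\,d\mu,\qquad|\langle f,p\rangle|\le C\|f\|\,\|p\|_\infty.$$

A product of $j\le q$ signs of affine functions extends to an even function of $Z=(Z_0,\dots,Z_d)\in S$. To obtain it, homogenize the factors and include $\operatorname{sign}Z_0$ when $j$ is odd. The number of factors is then even and at most $2\lfloor r/2\rfloor$. So Lemma 3.2(ii), (6.7) and Lemma 6.3 give
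$$|\langle f,p\rangle|\le C\Lambda_N\|f\|\,\|\mathcal Fp\|_\infty\qquad(p\in\mathcal P_N).\tag{6.9}$$

Let $Jp(Z)=c_N\int_S(Z\cdot Z')^{2N}p(Z')\,dZ'$, normalized by $J1=1$. On even continuous functions, $J$ is a contraction into $\mathcal P_N$. It commutes with $\mathcal F$ by the Funk–Hecke theorem. Under its kernel, the mean distance from $Z'$ to $\{\pm Z\}$ is $O(N^{-1/2})$. Hence $\|p-Jp\|_\infty\le CN^{-1/2}\operatorname{Lip}(p)$.

By (6.9), the identity $\int p\,d\nu_f=\langle f,\mathcal F^{-1}Jp\rangle$ defines an even measure $\nu_f$ on $S$. It is linear in $f$ and has mass at most $C\Lambda_N\|f\|$. Put
$$v_f(x)=\int_{|n_0|\le3|n'|}|n'|^{-2}\sigma(n_0+n'\cdot x)\,d\nu_f(\mathbf n).$$
Lemma 3.3(i) gives a linear $T_1$ with $f_{T_1f}=v_f$ and $\|T_1\|\le C\Lambda_N$.

Let $\zeta$ be smooth and supported in $\{|x|<3\}$, and let $p$ be the even function with $p(1,\cdot)=\zeta$. By (6.7), $\int\zeta\,d\Delta v_f=\int\mathcal Fp\,d\nu_f=\langle f,Jp\rangle$. So the remainder $e=f-v_f$ satisfies
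$$\Big|\int\zeta\,d\Delta e\Big|\le CN^{-1/2}\|\zeta\|_{C^1}\|f\|,\qquad\|e\|\le C\Lambda_N\|f\|.$$

Let $e_\eta$ be a standard mollification of $e$ at scale $\eta=N^{-1/(4d+8)}$. On $\{|x|\le2\}$ we then have
$$\|\Delta e_\eta\|_{C^{d+3}}\le CN^{-1/2}\eta^{-2d-4}\|f\|=C\|f\|,\qquad|e_\eta|\le C\Lambda_N\|f\|.$$
Multiply $e_\eta$ by a fixed smooth cutoff that equals $1$ on $\Omega$ and is supported in $\{|x|<\frac32\}$. By interior elliptic estimates, the product $g$ has $\|g\|_{C^{d+3}}\le C\Lambda_N\|f\|$. Hence
$$g(x)=\int\hat g(\omega)e^{i\omega\cdot x}d\omega,\qquad\int(1+|\omega|^2)|\hat g|\le C\Lambda_N\|f\|.$$

We finish with the Fourier representation of Barron (1993) and Breiman (1993). On $\Omega$, Taylor's formula gives
$$e^{i\omega\cdot x}=e^{-i|\omega|}\big(1+i\omega\cdot x+i|\omega|\big)-|\omega|^2\int_{-1}^1e^{i|\omega|a}\,\sigma\Big(\frac{\omega\cdot x}{|\omega|}-a\Big)da.$$
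Integrate against $\hat g$, take real parts, and apply Lemma 3.3(i). This gives a linear $T_2$ with $\|T_2\|\le C\Lambda_N$ and $f_{T_2f}=e_\eta$ on $\Omega$. For $T=T_1+T_2$,
$$\|f-f_{Tf}\|_\Omega=\|e-e_\eta\|_\Omega\le C\eta\Lambda_N\|f\|.$$
Take $N=\lceil\varepsilon^{-C_1}\rceil$ with $C_1$ large. ∎

**Theorem 6.5.** *For every ReLU architecture of rank $r$ and every weight satisfying (3.1),*
$$\Lambda(\varepsilon)\asymp\log^{2\lfloor r/2\rfloor}(1/\varepsilon)\qquad(\varepsilon\to0).$$
*The infimum $D(\varepsilon)$ of the distortions of $\varepsilon$-formulas with values in $L^1$-spaces satisfies*
$$c\log^{r-1}(1/\varepsilon)\le D(\varepsilon)\le C\log^{2\lfloor r/2\rfloor}(1/\varepsilon).$$
*In particular, $D(\varepsilon)\asymp\log^{r-1}(1/\varepsilon)$ for odd $r$.*

*Proof.* We have $D(\varepsilon)\le\Lambda(\varepsilon)$, so Proposition 6.4 gives both upper bounds. For $r\ge2$ the lower bounds are Theorem 5.3 and Proposition 6.2. For $r=1$, test on the constant function $1$. ∎

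## 7. Illustrative Example: One Additional Neuron

The scalar network in Section 8 of de la Higuera et al. (2026) is
$$f_\theta(x)=w_5\sigma(w_1x_1+w_2x_2+b_1)+w_6\sigma(w_3x_1+w_4x_2+b_2)+b_3.$$
It has rank one, so its space has all the properties listed in Theorem 4.2.

Now pass its output through one more neuron, giving $w_7\sigma(f_\theta(x))+b_4$, and use the weight $1/\max\{1,\|\theta\|^4\}$. The rank becomes two. Every property in Theorem 4.2 fails, and $\Lambda(\varepsilon)\asymp\log^2(1/\varepsilon)$.

No further increase of depth or width changes this order on the plane. For deep architectures with $m_1\ge d$, the exponent is $2$ when $d=2,3$, it is $4$ when $d=4,5$, and so on.

## 8. Implications and Conclusions

In rank at least two, the minimization over measures that defines the norm cannot be replaced by a linear transform. This also constrains linear training rules, such as fixing networks $\theta_j$ and solving a linear system for the coefficients of $\sum_j\beta_jk_{\theta_j}$. Suppose such a rule recovers every $f\in B$ from its samples with error at most $\varepsilon\|f\|$ on $\Omega$. Then for some nonzero $f$,
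$$\sum_j|\beta_j|\ge c\log^{2\lfloor r/2\rfloor}(1/\varepsilon)\,\|f\|.$$
Since single neurons already attain this order among linear extension operators, deep kernel sections improve such operators by at most a constant factor.

Our results concern ReLU activations and weights satisfying (3.1), and we have not tracked how the constants depend on the architecture. For even $r$ we have determined $\Lambda(\varepsilon)$, but our bounds for $D(\varepsilon)$ differ by one logarithm. We also do not know whether $B$ has finite cotype when $r\ge2$.
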